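\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Tracing locally Pareto optimal shapes:\\ ellipticity of the shape Hessian and mesh independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto tracing computes locally Pareto optimal points by integrating an ordinary differential equation (ODE) that contains an inverse Hessian. We prove that, for volume versus stress in planar linear elasticity, this ODE is well posed in the infinite dimensional space of shapes, without any regularization. The reason is a sharp inequality: wherever the two criteria are in conflict, and hence at every critical shape of a proper weighted sum, the shape Hessian is an elliptic operator of order one with positive symbol. This holds for every Hooke law and every load, and it covers the Weibull failure probability, high $L^m$-norms of the stress and exponential stress aggregation. We deduce regularity and finite Morse index of critical shapes, determine how a traced curve can end, and prove error estimates for Runge-Kutta tracing whose constants and admissible step lengths do not depend on the number of design variables. The free boundary is assumed not to meet the fixed boundary. For a ceramic ring the curve is determined for all weights. A ceramic pipe shows that the ellipticity theorem is false in three dimensions.
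\end{abstract}

\section{Introduction}
A mechanical component should be light and it should not break. Bolten, Doganay, Gottschalk and Klamroth \cite{BDGK} compute the trade-off between two such criteria $J_0,J_1$ from the weighted sum $J_\lambda=(1-\lambda)J_0+\lambda J_1$ by integrating
\begin{equation}\label{ode}
\dot h(\lambda)=\big(\nabla^2J_\lambda(h(\lambda))\big)^{-1}\big(\nabla J_0(h(\lambda))-\nabla J_1(h(\lambda))\big).
\end{equation}
Their main application is volume versus failure probability of a planar ceramic body described by six spline coefficients. Their analysis is finite dimensional, with constants that depend on the smallest eigenvalue of the Hessian matrix. It leaves open whether there is a Pareto curve of \emph{shapes} behind the computation, and whether the method survives refinement of the design space. Both questions depend on how the Hessian acts on rapid oscillations of the boundary. For a stress criterion, the leading term contains a product of the stress with an adjoint stress, which has no sign in general. In this paper we show that the conflict between the criteria controls this term.

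For the failure probability as a shape functional we refer to \cite{BGS,Bittner,Doganay}. Optimal and Pareto optimal shapes exist in classes that are compact by definition \cite{BGS,GR}, and \cite{GR} studies their stability under changes of the scalarization. Numerical Pareto tracing with a shape-Newton method is developed in \cite{CEG}. Coercivity of a shape Hessian is the hypothesis under which local optimality \cite{DP,DL} and convergence of Ritz approximations \cite{EHS} are usually proved. Symbols of shape Hessians have been computed for flow problems \cite{AT,SS}, the elastic response to a wavy surface is classical \cite{Gao}, and families of solutions of the scalar Bernoulli problem are constructed in \cite{HO}. We know of no earlier proof of ellipticity for stress criteria that need an adjoint state.

Our main estimate has a simple form for an isotropic material. At every point of the free boundary of every $J_\lambda$-critical shape, the principal symbol of the Hessian is at least
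\[
4(1-\lambda)\,|\xi| ,
\]
whatever the load and the geometry. Rapid oscillations of small amplitude are thus penalized by the problem itself, and at most finitely many modes can be neutral or unstable.

This paper is organized as follows. Section~\ref{sec:ell} introduces the problem and proves the estimate for the symbol (Lemma~\ref{lem:symbol}), the ellipticity of the Hessian (Theorem~\ref{thm:ell}) and the regularity of critical shapes (Theorem~\ref{thm:reg}). Section~\ref{sec:ode} treats local and global solvability of \eqref{ode} (Theorem~\ref{thm:ode}). Mesh independent error estimates follow in Section~\ref{sec:num} (Theorem~\ref{thm:num}). Section~\ref{sec:test} contains two test cases that can be analyzed by hand.

\section{Ellipticity of the shape Hessian}\label{sec:ell}

\subsection{Some notation for bi-criteria shape optimization}
Let $\Gamma_D$ and $\Gamma_N$ be fixed finite unions of disjoint smooth closed curves in $\R^2$, and let $g$ be a smooth load on $\Gamma_N$. A \emph{shape} is a bounded connected open set $\Omega$, lying on a prescribed side of these curves, whose boundary is the disjoint union of $\Gamma_D$, $\Gamma_N$ and a \emph{free boundary} $\Gamma\ne\emptyset$. The latter consists of finitely many disjoint simple closed curves of class $H^{5/2}$, with unit tangent $t$ and outer normal $n$. Let $\mathcal V$ be the space of $\varphi\in H^1(\Omega,\R^2)$ that vanish on $\Gamma_D$. If $\Gamma_D=\emptyset$, we assume that $g$ is balanced and require instead that $\varphi$ is orthogonal to the rigid motions in $L^2(\Gamma_N)$.

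The Hooke law $\CC$ is any symmetric positive definite operator on symmetric matrices, and $\A=\CC^{-1}$. On a general matrix, $\CC$ acts through the symmetric part. With $\e(u)$ the symmetric gradient, the state $u\in\mathcal V$ is defined by
\begin{equation}\label{state}
\sigma=\CC\e(u),\qquad \int_\Omega\sigma:\e(\varphi)=\int_{\Gamma_N}g\cdot\varphi\qquad(\varphi\in\mathcal V).
\end{equation}
The criteria are $J_0=|\Omega|$ and $J_1=\int_\Omega W(\sigma)$. Throughout, $W\ge0$ is convex and of class $C^{l+3,1}_{\rm loc}$ for some integer $l\ge1$, and
\begin{equation}\label{A}
D^2W(\sigma)\sigma:\sigma-4DW(\sigma):\sigma+4W(\sigma)\ \ge\ 0 .
\end{equation}
If $W$ is positively homogeneous of degree $m$, the left hand side is $(m-1)(m-4)W$. Hence the assumptions hold for the Weibull density used in \cite{BDGK},
\begin{equation}\label{weibull}
W(\sigma)=\frac1{2\pi}\int_{S^1}(d\cdot\sigma d)_+^m\,\mathrm{d}d,\qquad m\ge5,\quad l=\lfloor m\rfloor-4,
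\end{equation}
and for the $m$-th power of the von Mises stress if $m=4$ or $m\ge5$. They also hold for exponential (Kreisselmeier--Steinhauser) aggregation $W=e^\phi$ with $\phi$ smooth and convex, where the left hand side of \eqref{A} is at least $(D\phi:\sigma-2)^2W$.

The adjoint state $w\in\mathcal V$, the adjoint stress $\tau$ and the sensitivity $G$ are given by
\begin{equation}\label{adjoint}
\tau=\CC\big(\e(w)-DW(\sigma)\big),\qquad \int_\Omega\tau:\e(\varphi)=0\quad(\varphi\in\mathcal V),\qquad G=W(\sigma)-\sigma:\e(w).
\end{equation}
The differential of $G$, as a function of the two strains, is
\begin{equation}\label{dG}
\mathrm dG=-\tau:\mathrm d\e(u)-\sigma:\mathrm d\e(w).
\end{equation}
Both stresses are traction free on $\Gamma$. In the plane this means that, on $\Gamma$,
\begin{equation}\label{bdry}
\sigma=s\,t\otimes t,\qquad \tau=q\,t\otimes t,\qquad G=W-DW:\sigma-asq,
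\end{equation}
with scalar functions $s,q$ and $a=\A(t\otimes t):(t\otimes t)>0$.

A \emph{chart} consists of a smooth shape $\Omega_0$, a smooth vector field $\zeta$ that vanishes near $\Gamma_D\cup\Gamma_N$, and a connected open set $\U\ni0$ in the first of the spaces
\[
X=H^{5/2}(\Gamma_0),\qquad Y=H^{3/2}(\Gamma_0).
\]
We require for $h\in\U$ that $\gamma_h=\mathrm{id}+h\zeta$ embeds $\Gamma_0$ as the free boundary of a shape $\Omega_h$, with $\zeta\cdot(n\circ\gamma_h)>0$. Every shape lies in a chart. The factor $\omega(h)=\zeta\cdot(n\circ\gamma_h)\,|\partial_t\gamma_h|$ equals $|\det(\zeta,\partial_t\gamma_0+h\partial_t\zeta)|$, so it is affine in $h$ and contains no derivative of $h$. Gradients refer to the product $\langle\cdot,\cdot\rangle$ of $L^2(\Gamma_0)$, and $\|\cdot\|_r$ is the norm of $H^r$. Local optimality refers to the topology of $X$.

We use the elliptic estimate in the following form. Consider a system $\dv(c\nabla U)=f$ on a smooth bounded planar domain, with boundary conditions that are homogeneous Dirichlet conditions or have the form $c'\nabla U=f'$. Let $c,c'\in H^2$. Suppose that the system with coefficients frozen at any point is properly elliptic. Suppose also that the \emph{complementing condition} holds: the frozen homogeneous half-plane problems have no nonzero decaying solution $U(y)e^{i\xi x}$ with real $\xi\ne0$. Then
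\begin{equation}\label{E}
\|U\|_3\le C\big(\|f\|_1+\|f'\|_{3/2}+\|U\|_2\big)\qquad(U\in H^3).
\end{equation}
The hypotheses are only needed on the support of $U$. For smooth coefficients this is \cite[Theorem~10.5]{ADN}. The usual freezing argument extends it to $H^2$ coefficients, since these are H\"older continuous, $H^2$ embeds compactly in $W^{1,4}$, and
$\|cZ\|_2\le C\|c\|_{L^\infty}\|Z\|_2+C\|c\|_2\|Z\|_{W^{1,4}}$.

\begin{lemma}\label{lem:diff}
In every chart, $J_\lambda$ has the gradient
\begin{equation}\label{grad}
\nabla J_\lambda(h)=\big(1-\lambda+\lambda\,G\circ\gamma_h\big)\,\omega(h),
\end{equation}
and $\nabla J_\lambda:\U\to Y$ is of class $C^{l,1}_{\rm loc}$. In particular, the Hessian $\nabla^2J_\lambda(h):X\to Y$ is symmetric and locally Lipschitz in $h$.
\end{lemma}
\begin{proof}
Fix $h_0\in\U$. Extend $\gamma_{h_0}$ to an $H^3$-diffeomorphism $\Phi:\overline\Omega_0\to\overline\Omega_{h_0}$ that is the identity near the fixed boundary. Let $Ek$ be the harmonic extension of $k$ to $\Omega_0$ that vanishes on the fixed boundary. For $h$ near $h_0$ put $F=\nabla(\Phi+E(h-h_0)\zeta)\in H^2$. Pulled back to $\Omega_0$, equations \eqref{state} and \eqref{adjoint} read
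\begin{equation}\label{pull}
\begin{gathered}
\sigma=\CC(\nabla uF^{-1}),\qquad \tau=\CC\big(\nabla wF^{-1}-DW(\sigma)\big),\qquad G=W(\sigma)-\sigma:\nabla wF^{-1},\\
\int_{\Omega_0}\sigma\cof F:\nabla\varphi=\int_{\Gamma_N}g\cdot\varphi,\qquad \int_{\Omega_0}\tau\cof F:\nabla\varphi=0 .
\end{gathered}
\end{equation}
The displacement and traction problems of elasticity satisfy the complementing condition. Korn's inequality, \eqref{E} and approximation of $\Phi$ by smooth maps show that at $h_0$ a right hand side $\int Z:\nabla\varphi+\int_{\Gamma_N}g\cdot\varphi$ with $Z\in H^2$ gives a solution in $H^3$, with a corresponding bound. As $H^2$ is an algebra, a Neumann series shows that the solution operator is analytic in $h$. Composition with a $C^{2,1}_{\rm loc}$ function, such as $D^{l+1}W$, is locally Lipschitz on $H^2$. Hence $h\mapsto(u,w,G)\in H^3\times H^3\times H^2$ is of class $C^{l,1}_{\rm loc}$.

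Formula \eqref{grad} is the usual adjoint representation, cf.\ \cite{SZ}. We have $J_1=\int_\Omega G+\int_{\Gamma_N}g\cdot w$, and this expression is stationary in $u$ and $w$. Its derivative under a deformation field $V$ is therefore $\int_\Omega T:\nabla V$ with $T=GI+\nabla u^\top\tau+\nabla w^\top\sigma$. By \eqref{dG}, $\dv T=0$, and $Tn=Gn$ on $\Gamma$. So the derivative is $\int_\Gamma G\,V\cdot n$.
\end{proof}

We call a shape \emph{conflicting} if $G<0$ on $\Gamma$, that is, if adding material anywhere on the free boundary improves $J_1$ to first order. For $\lambda\in(0,1)$, a shape is $J_\lambda$-critical if and only if $G=-(1-\lambda)/\lambda$ on $\Gamma$. All such shapes are conflicting. So are the approximately critical shapes with $|1-\lambda+\lambda G|<1-\lambda$.

\subsection{The symbol of the Hessian}
We work in the half-plane $y>0$, with $t=e_1$ and $n=-e_2$. Let $U_*(y)e^{ix}$ be the decaying elastic displacement whose stress $\Sigma(y)e^{ix}$ has the boundary traction $\partial_x(e^{ix})\,e_1$. Define
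\[
\beta=\frac1a\int_0^\infty\A\Sigma:\overline\Sigma\,\mathrm dy>0 .
\]
This number depends only on $\CC$ and on the direction of the boundary. The next lemma says that no combination of the components of $\Sigma$ can cancel more than a fixed part of the tangential one.

\begin{lemma}\label{lem:half}
Let $M$ be a real positive semidefinite operator on symmetric matrices. Then
\[
\int_0^\infty M\Sigma:\overline\Sigma\,\mathrm dy\ \ge\ \frac\beta2\,M(t\otimes t):(t\otimes t).
\]
For every $\CC$, equality holds for some $M=B\otimes B$ with $B_{11}=1$.
\end{lemma}
\begin{proof}
With $f=-\Sigma_{22}$, equilibrium and the boundary condition give
\[
\Sigma_{11}=f'',\qquad\Sigma_{12}=-if',\qquad f(0)=0,\qquad f'(0)=1 .
\]
The profiles of the decaying elastic solutions with frequency one form a two dimensional space that is invariant under $\mathrm d/\mathrm dy$. By the Cayley--Hamilton theorem there are real numbers $c_1,\dots,c_4$ with
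\begin{equation}\label{second}
f''+(c_1+ic_2)f'+(c_3+ic_4)f=0 .
\end{equation}
Integration by parts gives $a\beta=i\,\overline{U_{*1}(0)}$. Taking conjugates,
\begin{equation}\label{work}
a\beta=-iU_{*1}(0)=-(\A\Sigma)_{11}(0).
\end{equation}
At $y=0$ we have $\Sigma_{22}=0$, $\Sigma_{12}=-i$ and $\Sigma_{11}=-(c_1+ic_2)$. Since $\A$ is real, the real part of \eqref{work} shows that $c_1=\beta$.

Let $(f_1,f_2)=\operatorname{Re}\int_0^\infty f_1\overline{f_2}$. The values of $f$ and $f'$ at zero imply
\[
(f,f')=0,\qquad (f'',f')=-\tfrac12,\qquad (f'',if)=0 .
\]
Thus $\psi=\beta f'+ic_4f$ satisfies $(f,\psi)=(if',\psi)=0$ and $(f'',\psi)=-\beta/2$. By \eqref{second}, $\psi=-f''-ic_2f'-c_3f$, and so $(\psi,\psi)=\beta/2$. For a real symmetric matrix $B$,
\[
(B:\Sigma,\psi)=(B_{11}f''-2B_{12}\,if'-B_{22}f,\ \psi)=-B_{11}\beta/2 .
\]
The Cauchy--Schwarz inequality gives $\int|B:\Sigma|^2\ge B_{11}^2\beta/2$, with equality for the matrix $B$ that has $B:\Sigma=-\psi$. Every $M$ is a sum of operators $B\otimes B$.
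\end{proof}

We now linearize \eqref{pull} at $F=I$ and freeze $\nabla u$ and $\nabla w$ at a point of $\Gamma$. For a deformation field $V$ and variations $\dot u,\dot w$, put $u'=\dot u-\nabla u\,V$, $w'=\dot w-\nabla w\,V$ and $v=V\cdot n$. The matrix $\cof\nabla V$ is divergence free, and $t\cdot(\cof\nabla V)n=-\partial_xv$. By \eqref{dG} and \eqref{bdry}, the frozen problem is therefore
\begin{equation}\label{frozen}
\begin{aligned}
\sigma'&=\CC\e(u'),&\dv\sigma'&=0,&\sigma'n&=s\,\partial_xv\,e_1,\\
\tau'&=\CC\big(\e(w')-D^2W(\sigma)\sigma'\big),\quad&\dv\tau'&=0,\quad&\tau'n&=q\,\partial_xv\,e_1,\\
\dot G&=-q\,\e_{11}(u')-s\,\e_{11}(w').
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:symbol}
For $v=e^{i\xi x}$, $\xi\neq0$, the decaying solution of \eqref{frozen} has $\dot G=b|\xi|v$ on the boundary, where $b$ is real and
\begin{equation}\label{main}
b\ \ge\ -2\beta G+\frac\beta2\big(D^2W\sigma:\sigma-4DW:\sigma+4W\big)\ \ge\ -2\beta G .
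\end{equation}
In particular, $b>0$ on conflicting shapes, and $\lambda b\ge2\beta(1-\lambda)$ on $J_\lambda$-critical shapes.
\end{lemma}
\begin{proof}
By scaling and conjugation it suffices to treat $\xi=1$. We suppress the factor $e^{ix}$ and write $M=D^2W(\sigma)$. Then $u'=sU_*$, and $-\e_{11}(u')=sa\beta$ at $y=0$ by \eqref{work}. Testing the equation for $\tau'$ with $U_*$ gives
\[
\int_0^\infty\e(w'):\overline\Sigma-s\int_0^\infty M\Sigma:\overline\Sigma=qa\beta .
\]
The first integral equals $w'(0)\cdot\overline{\Sigma(0)n}=-\e_{11}(w')(0)$. Hence
\begin{equation}\label{b}
b=2\beta\,asq+s^2\int_0^\infty M\Sigma:\overline\Sigma .
\end{equation}
The product $asq$ is the one that occurs in \eqref{bdry}, so it equals $W-DW:\sigma-G$. By Lemma~\ref{lem:half}, the last term in \eqref{b} is at least $\frac\beta2M\sigma:\sigma$. This proves the first inequality in \eqref{main}, and the second is \eqref{A}.
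\end{proof}

\begin{remark}\label{rem}
(i) For $W=(B:\sigma)_+^m$, with the extremal $B$ of Lemma~\ref{lem:half}, the first inequality in \eqref{main} is an equality. If $1<m<4$, there are then values $s>0$ and $q$ with $G<0$ and $b<0$. So the exponent $4$ is sharp for the pointwise implication.

(ii) For an isotropic material, $f=ye^{-y}$ and $\beta=2$. The integrals of $f^2$, $f'^2$ and $f''^2$ are $\frac14$, $\frac14$ and $\frac54$. For the Weibull density, \eqref{b} then gives on $J_\lambda$-critical shapes
\[
\lambda b=4(1-\lambda)+\lambda\,\frac{(m-1)(m-2)^2(5m-3)}{(2m-1)(2m-3)}\,W(\sigma).
\]
\end{remark}

\subsection{Fredholm property and regularity}

\begin{theorem}\label{thm:ell}
Let $\Omega_h$ be conflicting, $\lambda\in(0,1]$ and $L=\nabla^2J_\lambda(h)$. Then
\begin{itemize}
\item[(i)] $L:X\to Y$ is a Fredholm operator of index zero;
\item[(ii)] there are $c,C>0$ with $\langle Lk,k\rangle\ge c\|k\|_{1/2}^2-C\|k\|_0^2$ for $k\in X$, so that the Morse index of $L$ is finite;
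\item[(iii)] if $L$ is positive, i.e.\ $\langle Lk,k\rangle>0$ for all $k\in X\setminus\{0\}$, then $L:X\to Y$ is an isomorphism and $\langle Lk,k\rangle\ge c\|k\|_{1/2}^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The operator $L_0k=\partial_nEk+k$ is a symmetric isomorphism $X\to Y$ and is coercive on $H^{1/2}$. Let $L_\theta=\theta L+(1-\theta)L_0$ for $\theta\in[0,1]$. For $k\in X$ put $K=Ek$, and let $\dot u,\dot w$ be the derivatives of the solutions of \eqref{pull} in the direction $k$.

The triple $U=(K,\dot u,\dot w)$ solves a system with $H^2$ coefficients. This system is triangular, with the Laplacian and two elasticity operators on the diagonal, and hence properly elliptic. The conditions on the fixed boundary are triangular as well, and they are complementing. On $\Gamma_0$ we take the four linearized traction conditions together with the value of $L_\theta k$, whose principal part is
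\begin{equation}\label{fifth}
\theta\lambda\omega\,\dot G+(1-\theta)\,\partial_nK .
\end{equation}
Consider a decaying solution of the frozen homogeneous problem. Then $K=\kappa e^{i\xi x-|\xi|y}$ for some number $\kappa$. The linear change of variables given by the frozen matrix $F$ leads to \eqref{frozen} with $V=K\zeta$. Since $\zeta\cdot n>0$ and $b>0$, the expression \eqref{fifth} is a positive multiple of $K$. So $\kappa=0$, and then $\dot u=\dot w=0$. This verifies the complementing condition.

The map $k\mapsto U$ is bounded from $X$ to $H^3$, and $\|k\|_X\le C\|K\|_3$. Hence \eqref{E} bounds $\|k\|_X$ by $C\|L_\theta k\|_Y$ plus a compact seminorm of $k$, which includes the lower order terms. Each $L_\theta$ thus has finite dimensional kernel and closed range. The index is constant along a continuous path of such operators, and it is zero for $\theta=0$.

(ii) A symmetric bounded operator $S:X\to Y$ extends by duality to $H^{-3/2}\to H^{-5/2}$. Interpolation gives
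\begin{equation}\label{interp}
\|S\|_{H^{1/2}\to H^{-1/2}}\le C\|S\|_{X\to Y}.
\end{equation}
If $S$ is an isomorphism, the same argument applies to $S^{-1}$, so $S:H^{1/2}\to H^{-1/2}$ is an isomorphism too. By (i) and symmetry, the range of $L_\theta$ is the $L^2$-orthogonal complement of its kernel in $Y$. Adding the $L^2$-projection onto the kernel therefore turns $L_\theta$ into a symmetric isomorphism.

It follows that the forms $\langle L_\theta\cdot,\cdot\rangle$ define a norm continuous path of self-adjoint Fredholm operators on $H^{1/2}$. Their essential spectra depend continuously on $\theta$, avoid zero, and are positive for $\theta=0$. So they are positive for $\theta=1$. Thus $L$ is a compact perturbation of a coercive operator on $H^{1/2}$, which gives (ii).

(iii) By (i), $L$ is an isomorphism $X\to Y$, and hence $H^{1/2}\to H^{-1/2}$. A nonnegative invertible self-adjoint operator is coercive.
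\end{proof}

To continue a curve of shapes we need compactness. Fix any $\alpha\in(0,1)$. The \emph{regularity radius} $\varrho(\Omega)>0$ is the supremum of all $\rho\le1$ with the following property: in tangential coordinates centered at any point of $\partial\Omega$, the set $\Omega\cap(-\rho,\rho)^2$ is the region above a graph $\eta$ with $\rho^\alpha[\eta']_{C^\alpha}\le1$. The passage from a complementing condition to regularity of a free boundary follows the idea of \cite{KNS}.

\begin{theorem}\label{thm:reg}
If $\Omega$ is $J_\lambda$-critical with $\lambda\in(0,1)$, then $\Gamma$ is of class $H^{7/2}$ and $u,w\in H^4(\Omega)$. For each $\delta>0$, the bounds are uniform among all critical shapes with
\[
\delta\le\lambda\le1-\delta,\qquad|\Omega|\le1/\delta,\qquad\varrho(\Omega)\ge\delta .
\]
Every sequence of such shapes has a subsequence that converges in $X$ in a common chart.
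\end{theorem}
\begin{proof}
Constants may depend on $\delta$. Every disc of radius $\delta$ centered in $\Omega$ contains a fixed amount of area of $\Omega$. Since $\Omega$ is connected, its diameter is bounded. The domains thus form a $C^1$-precompact family, on which Korn's inequality is uniform. The Schauder estimates for \eqref{state}, and then for \eqref{adjoint}, bound $u$ and $w$ in $C^{1,\alpha}(\overline\Omega)$.

Take tangential coordinates at $z_0\in\Gamma$ and magnify lengths and displacements by a large fixed factor. This leaves the equations unchanged. Let $K$ be the harmonic extension to $y>0$ of the graph $\eta$, cut off outside $(-1,1)$. Flatten the boundary by $\Phi(x,y)=(x,y+K(x,y))$. By \eqref{pull}, $U=(K,u\circ\Phi,w\circ\Phi)\in H^3$ solves an autonomous system
\[
\dv\mathcal A(\nabla U)=0\ \text{ in }D_1,\qquad\mathcal B(\nabla U)=0\ \text{ on }\{y=0\},
\]
where $D_r$ is the half-disc of radius $r$. The functions $\mathcal A,\mathcal B$ are of class $C^{3,1}_{\rm loc}$, and $\mathcal B$ consists of the tractions and of $1-\lambda+\lambda G$.

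Let $Z_0=(0,\nabla u(z_0),\nabla w(z_0))$, so that $\mathcal B(Z_0)=0$. As in Theorem~\ref{thm:ell}, the linearization at $Z_0$ satisfies the complementing condition. It does so uniformly, because the frozen data range over a compact set on which $G\le-\delta$. For any $\epsilon>0$, a sufficiently large magnification ensures that $U$ differs from an affine map with gradient $Z_0$ by a function $\tilde U$ with $\|\tilde U\|_{C^1(D_1)}\le\epsilon$.

The function $\tilde U$ solves the linearized system with data given by the quadratic Taylor remainders of $\mathcal A$ and $\mathcal B$. By the Gagliardo--Nirenberg inequality, their $H^2(D_r)$-norm is at most $C\epsilon\|\tilde U\|_{H^3(D_r)}$ for $r\in[\frac12,1]$. We apply \eqref{E} to a cut-off of $\tilde U$ and interpolate $H^2$ between $H^1$ and $H^3$. For small $\epsilon$ and $\frac12\le r<r'\le1$,
\begin{align*}
\|\tilde U\|_{H^3(D_r)}&\le C\epsilon\|\tilde U\|_{H^3(D_{r'})}+C(r'-r)^{-3}\|\tilde U\|_{H^2(D_{r'})}\\
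&\le\tfrac12\|\tilde U\|_{H^3(D_{r'})}+C(r'-r)^{-6}.
\end{align*}
Iteration over increasing radii \cite[Ch.~V, Lemma~3.1]{Gia} gives $\|\tilde U\|_{H^3(D_{1/2})}\le C$.

The difference quotients of $U$ in $x$ are now bounded in $H^2$. They solve homogeneous linear problems whose coefficients are bounded in $H^2$ and are $O(\epsilon)$-close to the frozen ones. By \eqref{E} they are bounded in $H^3(D_{1/4})$, and so is $\partial_xU$. Ellipticity allows us to write the system as $\partial_y^2U=c(\nabla U)\nabla\partial_xU$ with $c\in C^{2,1}$. Thus $\partial_y^2U$ is bounded in $H^2$, and $\tilde U$ is bounded in $H^4(D_{1/4})$. Taking the trace of $K$ bounds $\eta$ in $H^{7/2}$.

Away from $\Gamma$, the $H^4$ bounds follow from linear regularity theory. The last assertion follows from the compact embedding of $H^{7/2}$ in $H^{5/2}$.
\end{proof}

We also need the Hessian at a critical shape in a form that does not refer to a chart. For a tangential tensor field $S$ on $\Gamma$, let $\mathcal R[S]\in\CC\e(\mathcal V)$ be defined by $\int_\Omega\mathcal R[S]:\e(\varphi)=-\int_\Gamma S:\e(\varphi)$ for $\varphi\in\mathcal V$.

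\begin{lemma}\label{lem:formula}
Let $\Omega_h$ be $J_\lambda$-critical, $\lambda\in(0,1)$. Let $v=k\,\zeta\cdot n$, regarded as a function on $\Gamma$, and let $\sigma'=\mathcal R[v\sigma]$. Then
\begin{equation}\label{Q}
\frac1\lambda\langle\nabla^2J_\lambda(h)k,k\rangle=\int_\Omega D^2W(\sigma)\sigma':\sigma'+2\int_\Omega\A\sigma':\mathcal R[v\tau]+\int_\Gamma\partial_nG\,v^2 .
\end{equation}
In particular, positivity of the Hessian does not depend on the chart.
\end{lemma}
\begin{proof}
Let primes denote derivatives at a fixed point of space. Differentiating \eqref{state} and \eqref{adjoint} for a fixed smooth $\varphi$ gives
\[
\int_\Omega\sigma':\e(\varphi)=-\int_\Gamma v\sigma:\e(\varphi),\qquad\int_\Omega\tau':\e(\varphi)=-\int_\Gamma v\tau:\e(\varphi).
\]
Since $G$ is constant on $\Gamma$, formulas \eqref{grad} and \eqref{dG} show that the left hand side of \eqref{Q} is
\[
\int_\Gamma v\big(v\,\partial_nG-\tau:\e(u')-\sigma:\e(w')\big).
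\]
The second term gives $\int_\Omega\tau':\e(u')=\int_\Omega\A\sigma':\mathcal R[v\tau]$. The third gives $\int_\Omega\sigma':\e(w')=\int_\Omega\tau':\e(u')+\int_\Omega D^2W\sigma':\sigma'$. Finally, $n\in H^{5/2}$ by Theorem~\ref{thm:reg}, so $v$ ranges over $H^{5/2}(\Gamma)$ in every chart.
\end{proof}

\section{Pareto tracing using ODEs in shape space}\label{sec:ode}
We call a shape \emph{strictly $J_\lambda$-optimal} if it is $J_\lambda$-critical and its Hessian is positive. This is the strict second order condition of \cite{BDGK}. No uniform lower bound on the Hessian is assumed.

\begin{theorem}\label{thm:ode}
Let $\lambda_0\in(0,1)$ and let $\Omega_{h_0}$ be strictly $J_{\lambda_0}$-optimal. Then
\begin{itemize}
\item[(i)] $J_{\lambda_0}(h)\ge J_{\lambda_0}(h_0)+c\|h-h_0\|_{1/2}^2$ for $h$ near $h_0$ in $X$, so that $\Omega_{h_0}$ is locally Pareto optimal;
\item[(ii)] near $(\lambda_0,h_0)$, the right hand side of \eqref{ode} is a $C^{l-1,1}$ map from $\R\times X$ to $X$. Each nearby initial value has a unique local solution, along which $\nabla J_\lambda(h(\lambda))$ is constant;
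\item[(iii)] the solution through $(\lambda_0,h_0)$ extends, with changes of chart, to a unique maximal curve of strictly $J_\lambda$-optimal shapes $\Omega(\lambda)$, $\lambda\in(\lambda_l,\lambda_u)\subset(0,1)$. If $\lambda_u<1$, then either $\varrho(\Omega(\lambda))\to0$ as $\lambda\nearrow\lambda_u$, or the curve accumulates at a $J_{\lambda_u}$-critical shape whose Hessian is nonnegative with a kernel of finite positive dimension. The same holds at $\lambda_l$ if $\lambda_l>0$;
\item[(iv)] degenerate points are not dead ends: the connected component of $(\lambda_0,h_0)$ in
\[
\mathcal Z=\{(\lambda,h)\in[\lambda_0,1)\times\U:\ \nabla J_\lambda(h)=0\}
\]
is not compact, or it contains a second point with $\lambda=\lambda_0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The Hessian at $(\lambda_0,h_0)$ is coercive on $H^{1/2}$ by Theorem~\ref{thm:ell}(iii). We apply \eqref{interp} to the difference of two Hessians. By Lemma~\ref{lem:diff}, coercivity then holds uniformly in a neighborhood of $(\lambda_0,h_0)$ in $\R\times X$. Taylor's formula gives the claim.

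(ii) The Hessian is an isomorphism $X\to Y$ at $(\lambda_0,h_0)$, and hence nearby. Its inverse regains the derivative that the gradients lose. Lemma~\ref{lem:diff} gives the stated regularity, and the Picard--Lindel\"of theorem applies in $X$. By the chain rule, \eqref{ode} is equivalent to $\frac{\mathrm d}{\mathrm d\lambda}\nabla J_\lambda(h(\lambda))=0$.

(iii) By (i), (ii) and the implicit function theorem, the critical shapes near a strictly optimal one form a single curve of strictly optimal shapes. By Theorem~\ref{thm:reg} and Lemma~\ref{lem:formula}, this description does not depend on the chart, and the local curves join to a maximal one. Along it,
\[
\Big|\frac{\mathrm d}{\mathrm d\lambda}J_\lambda(\Omega(\lambda))\Big|=|J_1-J_0|\le\frac{J_\lambda(\Omega(\lambda))}{\min\{\lambda,1-\lambda\}} .
\]
If $\lambda_u<1$, the area therefore stays bounded as $\lambda\nearrow\lambda_u$. Suppose that $\varrho$ does not tend to zero. Theorem~\ref{thm:reg} gives $\lambda_j\nearrow\lambda_u$ for which $\Omega(\lambda_j)$ converges in a chart. The limit is $J_{\lambda_u}$-critical, with a nonnegative Fredholm Hessian. If the kernel were trivial, the limit would be strictly optimal. The local curve through it would contain $\Omega(\lambda_j)$ for large $j$ and would extend the maximal curve beyond $\lambda_u$, a contradiction.

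(iv) We use the parity argument of global continuation theory, cf.\ \cite{Rab}. It applies because, by Theorem~\ref{thm:ell}(i), the Hessian is Fredholm of index zero at \emph{every} point of $\mathcal Z$. In particular, $\mathcal Z$ is locally compact. Suppose that the assertion fails. Since $h_0$ is an isolated zero of $\nabla J_{\lambda_0}$, the component then lies in a compact, relatively open set $\mathcal K\subset\mathcal Z$ that meets $\{\lambda=\lambda_0\}$ only in $(\lambda_0,h_0)$.

Choose a finite dimensional space $Y_0$ with $\operatorname{range}\nabla^2J_\lambda(h)+Y_0=Y$ on $\mathcal K$. Near $\mathcal K$, the conditions $\nabla J_\lambda(h)\in Y_0$ and $\lambda\ge\lambda_0$ define a $C^1$ manifold of dimension $\dim Y_0+1$ with boundary at $\lambda=\lambda_0$. The gradient maps this manifold to $Y_0$. It has the compact zero set $\mathcal K$, and its only zero on the boundary is nondegenerate. The zero set of a small generic perturbation is then a compact one dimensional manifold with exactly one boundary point, which is impossible.
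\end{proof}

\section{Pareto front tracing by numerical integration}\label{sec:num}
Let $I\subset(\lambda_l,\lambda_u)$ be a compact interval containing $\lambda_0$ on which the curve is given by $h(\lambda)$ in one chart. Let $S_N\subset X$ be the space of periodic cubic splines with $N$ equal intervals on each component of $\Gamma_0$, and let $P_N$ be the $L^2$-projection onto $S_N$. We use the standard estimates \cite{SV}
\begin{equation}\label{spline}
\begin{aligned}
\|k-P_Nk\|_r&\le CN^{r-r'}\|k\|_{r'}&&(0\le r\le r'\le\tfrac72,\ r\le\tfrac52),\\
\|k_N\|_X&\le CN^2\|k_N\|_{1/2}&&(k_N\in S_N).
\end{aligned}
\end{equation}
We restrict $J_0$ and $J_1$ to $S_N$, with the state equation solved exactly. In any basis of $S_N$, the ODE of \cite{BDGK} for this finite dimensional problem is
\begin{equation}\label{odeN}
\dot h_N=f_N(\lambda,h_N),\qquad f_N=\big(P_N\nabla^2J_\lambda|_{S_N}\big)^{-1}P_N(\nabla J_0-\nabla J_1).
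\end{equation}
The next theorem uses the approach of \cite{BRR} to nonsingular branches. It is an analogue for Pareto tracing of the mesh independence principle for Newton's method \cite{ABPR}.

\begin{theorem}\label{thm:num}
Fix an explicit Runge-Kutta method of order $p\le l$. There are constants $N_0$, $\delta_0>0$ and $C$ such that the following holds for all $N\ge N_0$.
\begin{itemize}
\item[(i)] Equation \eqref{odeN} has a solution $h_N(\lambda)$ on all of $I$ that consists of strict local minimizers of $J_\lambda|_{S_N}$, and $\|h_N(\lambda)-h(\lambda)\|_{1/2}\le CN^{-3}$.
\item[(ii)] Let the step length satisfy $0<\Delta\le\delta_0$, and let $h_{N,0}\in S_N$ have the initial error $e_0=\|h_{N,0}-h_N(\lambda_0)\|_X\le\delta_0$. Then the iterates $h_{N,j}$ are defined for all $\lambda_j=\lambda_0\pm j\Delta\in I$, and
\begin{align*}
\|h_{N,j}-h(\lambda_j)\|_{1/2}&\le C\,(N^{-3}+\Delta^p+e_0),\\
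0\le J_{\lambda_j}(h_{N,j})-J_{\lambda_j}(h(\lambda_j))&\le C\,(N^{-3}+\Delta^p+e_0)^2 .
\end{align*}
\end{itemize}
In particular, no relation between $\Delta$ and $N$ is required.
\end{theorem}
\begin{proof}
We enlarge $I$ slightly so that it contains all stage points. By compactness and the proof of Theorem~\ref{thm:ode}, there is a tube $\mathcal T=\{(\lambda,h):\lambda\in I,\ \|h-h(\lambda)\|_X\le\delta\}$ on which the following hold uniformly. The gradients are of class $C^{l,1}$, the Hessian $L$ is invertible from $X$ to $Y$, and $L$ is bounded and coercive on $H^{1/2}$.

Let $y\in S_N$ and $k=L^{-1}y$. The solution $k_N\in S_N$ of $P_NLk_N=y$ is the Galerkin approximation of $k$. C\'ea's lemma and \eqref{spline} give $\|k-k_N\|_{1/2}\le CN^{-2}\|k\|_X$, and so
\begin{equation}\label{stab}
\|k_N\|_X\le\|P_Nk\|_X+CN^2\|k_N-P_Nk\|_{1/2}\le C\|k\|_X\le C\|y\|_Y .
\end{equation}
The projections $P_N$ are uniformly bounded on $Y$. Differentiating \eqref{odeN} and using \eqref{stab}, we see that $f_N$ is bounded in $C^{l-1,1}$ on $\mathcal T\cap(I\times S_N)$. The bound refers to the norm of $X$ and is independent of $N$.

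(i) By Theorem~\ref{thm:reg}, $h(\lambda)$ is bounded in $H^{7/2}$. Hence
\[
\|P_N\nabla J_\lambda(P_Nh(\lambda))\|_Y\le C\|P_Nh(\lambda)-h(\lambda)\|_X\le C/N .
\]
By \eqref{stab} and the Newton--Kantorovich theorem, $P_N\nabla J_\lambda$ has for large $N$ a zero $h_N(\lambda)\in S_N$ with $\|h_N(\lambda)-h(\lambda)\|_X\le C/N$. Since $J_\lambda$ is strictly convex on the sections of $\mathcal T$, this zero is unique there and is a strict local minimizer. By the implicit function theorem it solves \eqref{odeN}.

Let $\bar L$ be the average of the Hessian over the segment from $h(\lambda)$ to $h_N(\lambda)$. Then $\bar L(h_N-h)$ is orthogonal to $S_N$. C\'ea's lemma gives $\|h_N-h\|_{1/2}\le C\|P_Nh-h\|_{1/2}\le CN^{-3}$.

(ii) We follow the standard argument \cite[Section~II.3]{HNW} in the norm of $X$. By the uniform $C^{p-1,1}$ bound on $f_N$, the local error along $h_N$ is at most $C\Delta^{p+1}$. One step is Lipschitz with constant $1+C\Delta$ as long as its stages lie in $\mathcal T$. Induction gives $\|h_{N,j}-h_N(\lambda_j)\|_X\le C(\Delta^p+e_0)$, and for small $\delta_0$ this bound keeps all stages in $\mathcal T$. Together with (i) we obtain the first estimate. The second follows from Taylor's formula at the critical point $h(\lambda_j)$, because the Hessian is nonnegative and bounded on $H^{1/2}$.
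\end{proof}

\section{Test cases}\label{sec:test}
We use an isotropic material and the Weibull density with any $m\ge5$.

\subsection*{Test Case 1: A Ring under Internal Pressure}
Let $\Gamma_D=\emptyset$, and let $\Gamma_N$ be the unit circle, loaded by a pressure $P>0$. We show that the rings $\{1<|z|<R\}$, $R>1$, form a curve as in Theorem~\ref{thm:ode} with $(\lambda_l,\lambda_u)=(0,1)$. Each ring is thus locally Pareto optimal with respect to all perturbations in $X$, symmetric or not.

Indices $1$ and $2$ denote the hoop and radial components, and $W_i=\partial W/\partial\sigma_i$. With $r=|z|$, $\rho=R^2/r^2\ge1$ and $s=2P/(R^2-1)$, Lam\'e's solution is $\sigma_{1,2}=\frac s2(1\pm\rho)$. Let $[\,\cdot\,]$ be the average over an angle $\vartheta$, and put $\chi=\cos2\vartheta$ and $\psi=\frac s2(1+\rho\chi)_+$. Then $W=[\psi^m]$ and $W_{1,2}=\frac m2[(1\pm\chi)\psi^{m-1}]$. As $\psi$ is a nondecreasing, nonconstant function of $\chi$, we have $[\chi\psi^j]>0$ for $j>0$.

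By symmetry, $w$ is radial. So $\tau_1=f'$ and $\tau_2=f/r$ for a function $f$ with $f(1)=f(R)=0$. The compliance law is $(\A\tau)_1=a(\tau_1-\nu\tau_2)$ and $(\A\tau)_2=a(\tau_2-\nu\tau_1)$ with $|\nu|<1$. The strain of a radial displacement satisfies $(r\e_1)'=\e_2$. For $\e(w)=\A\tau+DW(\sigma)$ this reads
\[
a\Big((rf')'-\frac fr\Big)=W_2-(rW_1)'=\frac{ms}2\Big[\psi^{m-2}\big(((m-1)\rho-1)\chi+(m-2)\rho\chi^2\big)\Big]>0 .
\]
The maximum principle gives $f\le0$, and so $q=f'(R)\ge0$. By \eqref{bdry}, $G\le-(m-1)W<0$ on $\Gamma$. The ring is therefore critical for $\lambda=1/(1-G)\in(0,1)$.

By \eqref{dG} and $r\e_1'=\e_2-\e_1$, we have on $\Gamma$
\[
R\,\partial_nG=q(\e_1-\e_2)(u)+s(\e_1-\e_2)(w)=2a(1+\nu)sq+ms[\chi\psi^{m-1}]>0 .
\]
Moreover $\mathcal R[v\tau]=(q/s)\sigma'$. All three terms in \eqref{Q} are nonnegative, and the last is positive for $v\ne0$. Hence every ring is strictly optimal.

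The choice $v=1$ shows that $G|_\Gamma$, and hence $\lambda$, increases with $R$. As $R\searrow1$, we have $s\to\infty$ and $\lambda\to0$. Since $J_1\ge0$ and $\mathrm dJ_1/\mathrm dR=2\pi RG$, we have $G\to0$ and $\lambda\to1$ as $R\to\infty$. By the implicit function theorem, every compact part of this curve persists under small changes of $g$ and $\CC$, which need not be symmetric.

\subsection*{Test Case 2: A Pipe in Three Dimensions}
Let $\Omega$ be the product of such a ring with the $z_3$-axis. We consider $2\pi$-periodic shapes and integrate over one period. Displacements are periodic up to a term $cz_3e_3$. Besides the pressure, a prescribed axial force acts on the mean strain $c$. We take $\CC$ to be the identity (Poisson ratio zero), and replace the average over $S^1$ in \eqref{weibull} by that over $S^2$. For smooth shapes, the derivations of \eqref{grad} and \eqref{Q} do not use the dimension.

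The stress is that of the ring plus a constant $s_3\,e_3\otimes e_3$, proportional to the axial force. The adjoint stress has $\tau_{33}=c-\partial W/\partial\sigma_{33}$ with mean value zero. Let first $s_3=0$. The in-plane problem is then a positive multiple of Test Case~1, so $G$ is a negative constant on $\Gamma$. Also, $\partial W/\partial\sigma_{33}$ is a positive multiple of $[\psi^{m-1}]$, which is strictly decreasing in $r$. Hence $q_3=\tau_{33}(R)>0$. Both properties persist for small $|s_3|$, so the pipe is $J_\lambda$-critical for some $\lambda\in(0,1)$.

Let $v_j=\cos jz_3$ and $\Sigma_j=\mathcal R[v_j\,e_3\otimes e_3]$. The test function $e^{-j(R-r)}\sin(jz_3)\,e_3$ shows that $\|\Sigma_j\|_0\ge c\sqrt j$. The responses to the hoop components of $v_j\sigma$ and $v_j\tau$ stay bounded in $L^2$, because the integral over $\Gamma$ of $v_j$ times the hoop strain of $\varphi$ equals $R^{-1}\int_\Gamma v_j\,\varphi\cdot n$. Hence the right hand side of \eqref{Q} is at most
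\[
(Cs_3^2+2s_3q_3)\,\|\Sigma_j\|_0^2+O(\|\Sigma_j\|_0),
\]
where $C$ bounds $D^2W(\sigma)$. For small $s_3<0$ this tends to $-\infty$. By translation invariance, the $v_j$ are orthogonal for the Hessian. A slightly compressed pipe is thus a critical, conflicting shape of infinite Morse index, and Theorem~\ref{thm:ell}(ii) fails in three dimensions for every $m\ge5$.

\section{Conclusion and Outlook}
In the plane, the stress and the adjoint stress are parallel on a free boundary. The indefinite part of the symbol of the Hessian is therefore determined by the shape gradient, and Lemma~\ref{lem:half} shows that convexity of the stress criterion outweighs it whenever the criteria are in conflict. This makes Pareto tracing a well posed ODE for shapes and makes its numerical integration independent of the size of the design space. Since \eqref{main} is linear in $G$ and $\beta$ does not depend on the load, the bound for the symbol also carries over to weighted sums of the volume and any number of stress criteria and load cases.

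Several questions remain open. The joints computed in \cite{BDGK} have corners where the free boundary meets the fixed one. Lemma~\ref{lem:symbol} is a pointwise statement about smooth free arcs, but our Fredholm theory does not cover such corners. We have not included the finite element error in the state equation, and we do not know which singularities can form when $\varrho\to0$. Changes of topology are outside the notion of local optimality used here. In three dimensions, Test Case~2 shows that an analogous theory needs an additional condition on the surface stresses or a regularization.

\end{document}
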